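# On What Two State Space Reconstructions Can Share: A Common Cause Principle up to Finite Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-contained subsystems of a dynamical system are indexed by the upper sets of its component graph. Cummins, Gedeon, and Spendlove showed that the resulting filtration of an attractor respects unions of upper sets. We ask whether it respects intersections: can two subsystems share anything besides their common ancestors? They can, but only a finite amount. On any asymptotically stable attractor of a flow or diffeomorphism, a quantity determined by each of several subsystems takes boundedly many values over each state of their common ancestors. For any ergodic hyperbolic SRB measure of a $C^2$ diffeomorphism, the entire trajectories of two subsystems are conditionally independent given the trajectory of their common ancestors and one finite-valued variable. Moreover, the law of the trajectories is then a Bayesian network on the component graph, conditioned on an event of positive probability. As an application we classify the graphs that cross-mapping can return, assuming faithful reconstructions and that no root is confined to a finite set. Every false arrow starts at a component that its ancestors determine up to finitely many choices. Every pattern of arrows compatible with this rule and with transitivity occurs robustly for diffeomorphisms of a suitable torus.

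**Key words.** state space reconstruction, common cause, attractor filtration, SRB measure, causal Markov condition, convergent cross-mapping

**AMS subject classifications.** 37C70, 37C40, 37D25, 37M10

## 1. Introduction

Causal inference from observations rests on Reichenbach's principle [18]: dependence between two quantities, neither of which drives the other, is accounted for by their common causes. For differential equations with independent initial conditions, observed over a finite time, the principle follows from the structure of the equations; see Boeken and Mooij [7]. Data from an attractor are different. Conditional independence need not survive the passage to the long-time limit, since two responses may remember a transient that their driver has forgotten.

Methods based on state space reconstruction work in exactly this limit. Convergent cross-mapping [24] infers that $x$ drives $y$ when the reconstruction from $y$ determines $x$. Sauer [22] recovers a hidden driver by gluing together states that coincide in at least one of its responses, and related methods appear in [5, 9]. The glued system maps onto the driver, but we know of no general bound on how much larger it can be.

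Cummins, Gedeon, and Spendlove [8] gave cross-mapping a mathematical framework. Each upper set $U$ of the component graph carries a subsystem with attractor $A_U$, and $A_{U\cup V}$ is the join of $A_U$ and $A_V$. Their recovery theorems assume that this filtration is *fully resolved*, which excludes accidental maps between its members. The other lattice operation is not examined there. In this paper we ask whether $A_{U\cap V}$ is all that $A_U$ and $A_V$ have in common.

The answer is yes up to a finite ambiguity, in two senses. For an asymptotically stable attractor of an invertible system, each fiber of $A_{U\cup V}$ over $A_{U\cap V}$ is a union of boundedly many products (Theorem 3.1 and Corollary 3.2). For a hyperbolic SRB measure of a $C^2$ diffeomorphism, one finite-valued variable restores conditional independence (Theorem 4.2). In the second setting, d-separation bounds the information exchanged over all time by a constant (Corollary 4.5), and we determine exactly when the conditional information between subsystems is finite (Corollary 4.6). No genericity assumption is needed. These results allow us to drop full resolution and to describe the errors of cross-mapping completely, provided that reconstructions are faithful and no root is confined to a finite set (Corollary 3.3 and Theorem 5.1).

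Finite fibers are known to occur when a response is contracting [10, 21, 23], and subharmonic entrainment is a known source of them [15]. Our responses may be chaotic, with uncountable fibers, and it is only their shared part that is finite. The closest precedents for section 4 are Berg's work relating additive entropy to independence [6] and the finiteness theorems for measures of maximal relative entropy in symbolic dynamics [2, 16]. Relatively independent joinings are central in the latter, as they are here. We combine them with the standard Hopf argument for SRB measures [17, 19].

Section 2 fixes the notation. Sections 3 and 4 treat attractors and SRB measures, respectively. Section 5 contains the examples, and section 6 is a short discussion. Two lemmas from Pesin theory are proved in the appendix.

## 2. Networks and their filtrations

**2.1. Preliminaries.** The phase space $P$ is $\mathbb R^n$ or $\mathbb T^n$, with the maximum metric. The dynamics $\phi^t$ is a complete $C^1$ flow or consists of the iterates of a $C^1$ diffeomorphism $f$. The variables are partitioned into *components*, which are the vertices of an acyclic directed graph $CG$. The equations for a component $p$ involve only the variables of $p$ and of its parents. We call such a system a *network*. The strongly connected components of the interaction graph [8] always provide such a partition, but we never use strong connectivity.

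We write $q\ge p$ if a directed path, possibly trivial, leads from $q$ to $p$. A *root* is a component without parents. A set $U$ of components is an *upper set* if it contains the parents of its members. Put
$$[p]=\{q:q\ge p\},\qquad (p)=[p]\setminus\{p\}.$$
For any set $S$ of components, $\pi_S:P\to P_S$ is the projection onto the variables in $S$, and $P_\emptyset$ is a point. An upper set $U$ carries dynamics $\phi_U^t$ with
$$\pi_U\circ\phi^t=\phi^t_U\circ\pi_U. \tag{1}$$

These subsystems are invertible. For flows this is clear. For a diffeomorphism, $Df$ is block triangular, so $f_U$ is a surjective local diffeomorphism. The fibers of $\pi_U$ over the preimages of a point $u$ are mapped to disjoint open sets that cover the connected fiber over $u$. Hence $u$ has only one preimage. It follows that $f$ also maps fibers diffeomorphically onto fibers.

**2.2. The recovered graph.** An *attractor* is a nonempty compact invariant set $A$ with the following property.

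**A1** There is $\delta>0$ such that $\operatorname{dist}(\phi^t(z),A)\to0$ as $t\to\infty$, uniformly over all $z$ with $\operatorname{dist}(z,A)\le\delta$.

This is asymptotic stability. In contrast to [8], we ask for uniform attraction and do not ask for minimality. Put $A_U=\pi_U(A)$.

We say that reconstructions are *faithful* if a delay reconstruction from each component $p$ is a homeomorphic copy of $A_{[p]}$. The implementation in [8, section 5.2] tests the map that pairs simultaneous points of two reconstructions. With faithful reconstructions and exact data, its output is the following relation.

**Definition 2.1.** *We write $q\succeq p$, and say that the arrow $q\to p$ is* recovered, *if $\pi_{[q]}(a)$ is a function of $\pi_{[p]}(a)$ for $a\in A$. The arrow is* false *if $q\not\ge p$.*

By compactness, such a function is automatically continuous. The relation $\succeq$ is a preorder containing $\ge$.

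**Definition 2.2.** *A component $q$ is* entrained *if the fibers of $A_{[q]}\to A_{(q)}$ have bounded finite cardinality.*

In particular, a root $r$ is entrained exactly when $A_{[r]}$ is finite.

## 3. Common causes on attractors

The idea is to splice the coordinates of two nearby states and let the attractor absorb the result.

**Theorem 3.1.** *Let $A$ satisfy A1, and suppose that $A$ is covered by $N$ closed sets of diameter at most $\delta$. Let $U_1,\dots,U_k$ be upper sets with intersection $W$. Then each fiber of $A\to A_W$ is a union of at most $N$ closed sets $F$ with the following property. For all $a,a'\in F$ there are points $a=b_0,b_1,\dots,b_k=a'$ of $A$ such that*
$$\pi_{U_j}(b_{j-1})=\pi_{U_j}(b_j),\qquad j=1,\dots,k. \tag{2}$$

*Proof.* Let $O_1,\dots,O_N$ be the cover and let $A^w$ be the fiber over $w\in A_W$. For each $t$, the compact sets $A^w\cap\phi^t(O_i)$ cover $A^w$. Choose $t_\nu\to\infty$ so that, for each $i$, the sets $A^w\cap\phi^{t_\nu}(O_i)$ are either all empty or converge in the Hausdorff metric to a set $F_i$. The sets $F_i$ cover $A^w$.

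Let $a,a'\in F_i$. There are $c_\nu,c'_\nu\in O_i$ whose images under $\phi^{t_\nu}$ lie in $A^w$ and converge to $a$ and $a'$. Since $\phi_W^t$ is invertible, $c_\nu$ and $c'_\nu$ agree on $W$.

Let $c_{\nu,j}$ agree with $c_\nu$ on $U_1\cap\dots\cap U_j$ and with $c'_\nu$ on all other components. Thus $c_{\nu,0}=c_\nu$ and $c_{\nu,k}=c'_\nu$. The points $c_{\nu,j-1}$ and $c_{\nu,j}$ agree on $U_j$, and by (1) so do their images under $\phi^{t_\nu}$.

Every $c_{\nu,j}$ lies within $\delta$ of $c_\nu\in A$. By A1, along a subsequence each $\phi^{t_\nu}(c_{\nu,j})$ converges to a point $b_j\in A$. These points satisfy (2). ∎

**Corollary 3.2.** *Under the assumptions of Theorem 3.1 the following hold.*

(a) *A function on $A$ that factors through each of $A_{U_1},\dots,A_{U_k}$ takes at most $N$ values on each fiber over $A_W$.*

(b) *For upper sets $U,V$ with $W=U\cap V$, each fiber of $A_{U\cup V}\to A_W$ is a union of at most $N$ products $B\times B'$, where $B\subset P_{U\setminus W}$ and $B'\subset P_{V\setminus W}$.*

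*If $A$ attracts every bounded set uniformly, then one may take $N=1$.*

*Proof.* By (2), the function in (a) is constant on each $F$. For (b), take $k=2$. The point $b_1$ agrees with $a$ on $U$ and with $a'$ on $V$. So the fiber contains the products $\pi_{U\setminus W}(F)\times\pi_{V\setminus W}(F)$, and they cover it. For the last statement, take $\delta\ge\operatorname{diam}A$. ∎

*Remark.* Consider the equivalence relation on $A$ generated by coincidence in some $A_{U_j}$, which is the gluing used in [22]. By (a), at most $N$ classes lie over any state of the common ancestors. Thus the greatest common factor of the $A_{U_j}$ is an at most $N$-to-one extension of $A_W$.

**Corollary 3.3.** *On an attractor, every false arrow starts at an entrained component.*

*Proof.* Suppose that $q\succeq p$ and $q\not\ge p$. The function $\pi_{[q]}$ factors through both $A_{[q]}$ and $A_{[p]}$, so it takes at most $N$ values on each fiber over $A_{[q]\cap[p]}$. Since $[q]\cap[p]\subset(q)$, the component $q$ is entrained. ∎

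## 4. Extension to SRB measures

**4.1. Statement.** Throughout this section $f$ is a $C^2$ diffeomorphism.

**Definition 4.1.** *An* SRB measure *is a compactly supported ergodic invariant probability measure $\mu$ whose entropy $h(\mu)$ equals the sum of its positive Lyapunov exponents. It is* hyperbolic *if no exponent vanishes.*

Examples include hyperbolic periodic sinks and the physical measures of transitive hyperbolic attractors. We assume neither uniform hyperbolicity nor A1.

Choose $z$ at random according to $\mu$, and let
$$X_S=(\pi_S f^t(z))_{t\in\mathbb Z}$$
be the entire trajectory of the components in $S$. We write $\mu_U=(\pi_U)_*\mu$. The conditional mutual information $I(X;Y\mid Z)$ is the relative entropy of the joint law with respect to the law that makes $X$ and $Y$ conditionally independent given $Z$, with the same marginals on $(X,Z)$ and $(Y,Z)$.

**Theorem 4.2.** *Let $\mu$ be a hyperbolic SRB measure. Let $Q$ and $R$ be disjoint sets of components such that $Q$ and $Q\cup R$ are upper sets. Let $S\subset Q$ contain every component of $Q$ that is a parent of a component of $R$. Then there are integers $1\le M\le N$ and a function $\xi$ of $(X_S,X_R)$, with values in $\{1,\dots,N\}$, such that the following hold.*

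(a) *$X_Q$ and $X_R$ are conditionally independent given $(X_S,\xi)$.*

(b) *Given $X_S$, the variable $\xi$ is uniform on $N$ values. Given $X_Q$, it is uniform on $M$ values.*

(c) *$I(X_Q;X_R\mid X_S)=\log(N/M)$.*

*If $f_{Q\cup R}$ has only one hyperbolic SRB measure, then one may take $N=1$.*

For two upper sets $U$ and $V$, take $Q=U$, $R=V\setminus U$, and $S=U\cap V$. Then (a) says that the common ancestors, together with $\xi$, make $X_U$ and $X_V$ independent. In particular, any random variable determined by each of $X_U$ and $X_V$ is determined by $(X_{U\cap V},\xi)$.

**4.2. Tools.** We use five standard facts. They are usually stated on closed manifolds, but involve only the dynamics near a compact set.

**F1** The exponents of a bounded, boundedly invertible, block triangular cocycle are those of its diagonal blocks [12].

Accordingly, for a given ergodic measure, let $\lambda(R)$ be the sum of the positive exponents of the diagonal blocks $\partial f_p/\partial x_p$, $p\in R$.

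**F2** For a compactly supported ergodic measure, entropy is at most the sum of the positive exponents [20]. More generally, $h(\mu)\le h(\mu_U)+\lambda(U^c)$ for every upper set $U$ [1, 3].

**F3** For an invariant measure $\mu$ of a skew product $(x,y)\mapsto(f_Q(x),g_x(y))$,
$$h(\mu)=h(\mu_Q)+\sup_{\mathcal A}\lim_{t\to\infty}\frac1tH_\mu(\mathcal A_t\mid x).$$
Here $\mathcal A$ ranges over finite Borel partitions of the fiber, and $\mathcal A_t$ is the itinerary of $y$ through $\mathcal A$ for $t$ steps [1].

**F4** The conditional measures of an SRB measure on unstable manifolds are equivalent to leaf volume [14, Theorem A and Corollary 6.1.4].

The fifth fact needs a definition. Let $(B_t)_{t\in\mathbb Z}$ be invertible matrices, and let $B(t,u)$ be the transition matrix from time $u$ to time $t$. For $0<\epsilon<\chi$, a $(C,\chi,\epsilon)$*-dichotomy* is a sequence of projections with $\Pi_{t+1}B_t=B_t\Pi_t$ whose Green function
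$$G(t,u)=\begin{cases}B(t,u)\Pi_u,&t\ge u,\\-B(t,u)(I-\Pi_u),&t<u,\end{cases}$$
satisfies $\|G(t,u)\|\le Ce^{-\chi|t-u|+\epsilon|u|}$.

Suppose that all exponents of a cocycle over an ergodic measure exceed $\chi$ in modulus. By Oseledets' theorem, for each $\epsilon\in(0,\chi)$, almost every orbit has such a dichotomy for some $C$.

For a compact set $\Omega$, let $\Lambda$ be the set of points whose full orbit lies in $\Omega$ and along which $Df$ has a $(C,\chi,\epsilon)$-dichotomy. This set is compact.

**F5** There is $\epsilon_0(f,\Omega,\chi)>0$ such that the following holds for $\epsilon<\epsilon_0$ and every $C$. The points of $\Lambda$ have local stable and unstable discs, which depend continuously on the point in the $C^1$ topology. Holonomy along the stable discs between transversals is absolutely continuous in both directions [4, 17].

We call $\Lambda$ a *Pesin block* when $\epsilon<\epsilon_0$. The next two lemmas are proved in the appendix.

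**Lemma 4.3.** *Let $B_t=\begin{pmatrix}B'_t&0\\J_t&B''_t\end{pmatrix}$ with $\|J_t\|\le c$. Suppose that $(B'_t)$ and $(B''_t)$ have $(C,\chi,\epsilon)$-dichotomies with $\epsilon<\chi/4$. Then $(B_t)$ has a $(C',\chi/2,2\epsilon)$-dichotomy, where $C'$ depends only on $C$, $\chi$, and $c$.*

**Lemma 4.4.** *Each point of a Pesin block $\Lambda$ has a neighborhood $O$ such that at most one SRB measure gives positive mass to $O\cap\Lambda$. In particular, only finitely many SRB measures give positive mass to $\Lambda$.*

**4.3. Proof of Theorem 4.2.** For any upper set $U$, F1 and F2 give
$$h(\mu)\le h(\mu_U)+\lambda(U^c)\le\lambda(U)+\lambda(U^c)=h(\mu).$$
Therefore
$$h(\mu_U)=\lambda(U), \tag{3}$$
and $\mu_U$ is a hyperbolic SRB measure. We may thus assume that $Q\cup R$ is the whole network.

Write points as $(x,y)\in P_Q\times P_R$, and let $s=X_S$, which is a function of $x$. Then
$$f(x,y)=(f_Q(x),g_s(y)).$$
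The point $x$ carries the same information as $X_Q$, and $(s,y)$ carries the same information as $(X_S,X_R)$. Let $\tau$ be the shift on trajectories. The law $\rho$ of $(s,y)$ is ergodic for $(s,y)\mapsto(\tau s,g_s(y))$, since it is a factor of $\mu$.

Let $\alpha_s$ and $\kappa_s$ be the conditional laws of $x$ and of $y$ given $s$. For almost every $s$,
$$(f_Q)_*\alpha_s=\alpha_{\tau s},\qquad (g_s)_*\kappa_s=\kappa_{\tau s}. \tag{4}$$
Define
$$\nu_1=\int\alpha_s\times\kappa_s\,ds,\qquad \nu_2=\int\alpha_s\times\kappa_s\times\kappa_s\,ds,$$
where $ds$ denotes the law of $s$. By (4), $\nu_1$ is invariant under $f_1=f$, and $\nu_2$ is invariant under the doubled network
$$f_2(x,y_1,y_2)=(f_Q(x),g_s(y_1),g_s(y_2)).$$
The measure $\nu_j$ is carried by the compact set $\Omega_j=\operatorname{supp}\mu_Q\times(\pi_R\operatorname{supp}\mu)^j$.

*Step 1. Almost every ergodic component of $\nu_j$ is a hyperbolic SRB measure.* Under $\nu_j$, the point $x$ has law $\mu_Q$ and each $(s,y_i)$ has law $\rho$. By F1, the exponents at almost every point are those of $Q$ together with $j$ copies of those of $R$. None is zero, and the positive ones sum to $\lambda(Q)+j\lambda(R)$.

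Let $\mathcal A$ be a finite partition of $P_R$. The itinerary $\mathcal A_t$ is a function of $(s,y)$. Under $\nu_j$, the conditional entropy of the $j$ itineraries given $x$ is therefore
$$jH_\mu(\mathcal A_t\mid s)\ge jH_\mu(\mathcal A_t\mid x).$$
By F3 and (3),
$$h(\nu_j)\ge h(\mu_Q)+j\big(h(\mu)-h(\mu_Q)\big)=\lambda(Q)+j\lambda(R).$$
Entropy is the average of the entropies of the ergodic components. By F2, almost every component has entropy at most $\lambda(Q)+j\lambda(R)$. Hence almost every component attains this value.

*Step 2. Pesin blocks contain large products.* Choose $\chi>0$ smaller than the modulus of every exponent of $\mu$. Choose $\epsilon<\chi/4$ with $2\epsilon<\epsilon_0(f_j,\Omega_j,\chi/2)$ for $j=1,2$.

Let $\Gamma_Q$ consist of those $x\in\operatorname{supp}\mu_Q$ along whose orbit $Df_Q$ has a $(C,\chi,\epsilon)$-dichotomy. Let $\Gamma_R$ consist of those $(s,y)$ for which the trajectory of $y$ stays in $\pi_R\operatorname{supp}\mu$ and $D_yg$ has a $(C,\chi,\epsilon)$-dichotomy along it. Put
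$$\Gamma_j=\{(x,y_1,\dots,y_j):x\in\Gamma_Q,\ (s,y_i)\in\Gamma_R\text{ for all }i\}.$$
Fix $C$ so large that $\mu(\Gamma_1)>0$. The off-diagonal block of $Df_j$ is bounded on $\Omega_j$. By Lemma 4.3, $\Gamma_j$ lies in a Pesin block of $f_j$.

*Step 3. The measure $\mu$ is an ergodic component of $\nu_1$ of positive weight.* Cover the Pesin block of $f_1$ by finitely many neighborhoods as in Lemma 4.4, each of the form $O_Q\times O_R$. One of them meets $\Gamma_1$ in a set $\Delta$ of positive $\mu$-measure. This set has the form
$$\Delta=\{(x,y):x\in\Delta_Q,\ (s,y)\in\Delta_R\}.$$
Let $a(s)$ and $b(s)$ be the conditional probabilities, given $s$, of these two conditions. Since $\mu(\Delta\mid s)\le\min(a(s),b(s))$, we have
$$\nu_1(\Delta)=\int a(s)b(s)\,ds>0. \tag{5}$$

So the ergodic components of $\nu_1$ that give mass to $\Delta$ have positive total weight. By Step 1 and Lemma 4.4, almost all of them equal $\mu$.

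Let $E$ be the basin of $\mu$, that is, the set of points whose forward empirical measures converge to $\mu$. It is an invariant Borel set, of full measure for $\mu$ and of measure zero for every other ergodic measure. Hence
$$\mu=K\,\mathbf 1_E\,\nu_1,\qquad K=1/\nu_1(E)<\infty. \tag{6}$$

*Step 4. Construction of $\xi$.* For each $s$, define a pseudometric on $P_R$ by
$$d_s(y,y')=\|\mathbf 1_E(\cdot,y)-\mathbf 1_E(\cdot,y')\|_{L^1(\alpha_s)}.$$
By (4) and the invariance of $E$, the function $d=d_s(y_1,y_2)$ is $f_2$-invariant $\nu_2$-almost everywhere. It is therefore almost everywhere constant on almost every ergodic component of $\nu_2$. By Steps 1 and 2 and Lemma 4.4, $d$ takes only finitely many values on $\Gamma_2$ outside a $\nu_2$-null set.

On the other hand, $\nu_2(\Gamma_2\cap\{d<\eta\})>0$ for every $\eta>0$. Indeed, for a set of $s$ of positive measure, both $\alpha_s(\Gamma_Q)$ and $\kappa_s\{y:(s,y)\in\Gamma_R\}$ are positive. Since $L^1(\alpha_s)$ is separable, the latter set is a countable union of measurable sets of $d_s$-diameter less than $\eta$. One of these has positive $\kappa_s$-measure.

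It follows that $\nu_2\{d=0\}>0$. The function
$$(s,y)\mapsto\kappa_s\{y':d_s(y,y')=0\}$$
is invariant and is not almost everywhere zero. By the ergodicity of $\rho$, it is a positive constant. So there is an integer $N$ such that, for almost every $s$, the measure $\kappa_s$ is carried by $N$ classes of the relation $d_s=0$, each of mass $1/N$.

By (6), the conditional law of $x$ given $(s,y)$ under $\mu$ is
$$\beta_{s,y}=K\,\mathbf 1_E(\cdot,y)\,\alpha_s.$$
Given $s$, it takes $N$ distinct values, one for each class. Order the probability measures on $P_Q$ by a Borel injection into $[0,1]$, and let $\xi$ be the rank of $\beta_{s,y}$ among these $N$ values. Then $\xi$ is measurable and is uniform given $s$. Since $\beta_{s,y}$ depends only on $(s,\xi)$, statement (a) holds.

Finally, $\mathbf 1_E(x,y)$ is $\nu_1$-almost surely a function of $(x,\xi)$, and the law of $y$ given $x$ under $\mu$ is $K\mathbf 1_E(x,\cdot)\kappa_s$. So, given $x$, each value of $\xi$ has probability $0$ or $K/N$. Thus $M=N/K$ is an integer, which proves (b). By (6), the relative entropy of $\mu$ with respect to $\nu_1$ is $\log K$, which proves (c).

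If $\mu$ is the only hyperbolic SRB measure, Step 1 gives $\nu_1=\mu$, and then $N=1$. ∎

**4.4. The causal Markov condition.** List the components as $p_1,\dots,p_k$, with parents before children. Let $\nu$ be the law obtained by drawing each $X_{p_i}$ in turn from a version of its $\mu$-conditional law given the trajectories of its parents. This is a Bayesian network on $CG$ whose variables are entire trajectories.

**Corollary 4.5.** *Let $\mu$ be a hyperbolic SRB measure. There is an event $E$, with $\nu(E)=1/K$ for some rational $K\ge1$, such that the law of the trajectories under $\mu$ is $\nu(\,\cdot\mid E)$. If $Z$ d-separates $S$ from $S'$ in $CG$, then*
$$I(X_S;X_{S'}\mid X_Z)\le\log K.$$

*Proof.* Apply (6) with $Q=\{p_1,\dots,p_{i-1}\}$ and $R=\{p_i\}$, conditioning on the parents of $p_i$. The law of the first $i$ trajectories has density $K_i\mathbf 1_{E_i}$, with $K_i$ rational, relative to the law of the first $i-1$ extended by the $i$th kernel. Induction gives the first claim, with $E=\bigcap E_i$ and $K=\prod K_i$.

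Under $\nu$, d-separation implies conditional independence [13]. Among product measures, the relative entropy of a joint law is smallest with respect to the product of its own marginals. Applying this conditionally on $X_Z$ and using the chain rule, we see that $I(X_S;X_{S'}\mid X_Z)$ is at most the relative entropy of $\mu$ with respect to $\nu$. That relative entropy is $\log K$. ∎

For upper sets there is an exact criterion. Call a component $p$ *chaotic* if $\lambda(\{p\})>0$.

**Corollary 4.6.** *Let $\mu$ be a hyperbolic SRB measure, and let $U,V,Z$ be upper sets. Then $I(X_U;X_V\mid X_Z)$ is finite if and only if every chaotic component of $U\cap V$ belongs to $Z$.*

*Proof.* Put $W=(U\cap V)\cup Z$. The chain rule gives
$$I(X_U;X_V\mid X_Z)=I(X_W;X_W\mid X_Z)+I(X_{U\cup Z};X_{V\cup Z}\mid X_W).$$
The last term is finite by Theorem 4.2.

Suppose that $W\setminus Z$ has no chaotic component. Add to the network $f_W$ a second copy of the components of $W\setminus Z$, driven by the same $Z$, and place $\mu_W$ on the diagonal. The copy adds only negative exponents, so this is a hyperbolic SRB measure. Theorem 4.2, with $Q=W$, with $R$ the copy, and with $S=Z$, shows that the first term is finite.

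Conversely, the first term bounds every $H_\mu(\mathcal A_t\mid X_Z)$ in F3 for the extension $f_W\to f_Z$. If it is finite, then $h(\mu_W)=h(\mu_Z)$, and (3) gives $\lambda(W\setminus Z)=0$. ∎

Take $U=V=[q]$ and $Z=[p]$. We see that if $X_{[p]}$ determines $X_{[q]}$ almost surely, even by a discontinuous function, then every chaotic member of $[q]$ belongs to $[p]$.

## 5. Examples and the list of recoverable graphs

Let $L=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ act on $\mathbb T^2$, and put $\sigma(v)=\frac1{2\pi}(\sin2\pi v_1,\sin2\pi v_2)$. For an integer $k\ge1$, define
$$g_k(w,y)=L\Big(y-\frac{9}{10k}\,\sigma(ky-w)\Big),\qquad w,y\in\mathbb T^2.$$
For fixed $w$ this is a diffeomorphism in $y$. Where $ky=w$, it equals $Ly$, and its derivative in $y$ is the contraction $L/10$.

**5.1. Two identical responses.** Consider the network
$$w\mapsto Lw,\qquad y_i\mapsto g_2(w,y_i),\quad i=1,2.$$
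The set $\{2y_1=w=2y_2\}$ is attracting. It consists of four tori, indexed by $y_2-y_1\in(\tfrac12\mathbb Z/\mathbb Z)^2$, and $L$ permutes the three nonzero indices cyclically. So it splits into two attractors. On each, normalized volume is a hyperbolic SRB measure. We apply Theorem 4.2 with $Q=\{w,y_1\}$, $R=\{y_2\}$, and $S=\{w\}$.

On the first attractor $y_1=y_2$. Here $N=4$ and $M=1$. False arrows join the responses in both directions, although neither is a function of the driver.

On the second attractor, the pair $(y_1,y_2)$ is uniform on the twelve ordered pairs of distinct solutions of $2y=w$. Here $N=4$ and $M=3$. Every function determined by each of $(w,y_1)$ and $(w,y_2)$ is a function of $w$, yet the conditional information is $\log(4/3)$. Thus $\xi$ cannot always be chosen to be a shared quantity.

**5.2. All recoverable graphs.** We now prove a converse to Corollary 3.3.

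**Theorem 5.1.** *Let $CG$ be a finite acyclic directed graph, and let $\Sigma$ be a set of vertices containing all roots. Let $\sqsupseteq$ be a preorder containing $\ge$ such that*
$$q\in\Sigma\ \text{ and }\ q\sqsupseteq p\quad\Longrightarrow\quad q\ge p. \tag{7}$$
*For a suitable number of angle variables in each component, there is a nonempty $C^1$-open set of diffeomorphisms, within the networks on $CG$, with the following property. Each has a mixing hyperbolic attractor on which the recovered relation is $\sqsupseteq$ and the nonentrained components are exactly those in $\Sigma$.*

*Proof.* Assign distinct primes $\ell_q$ to the vertices. Put $m_p=\prod_{q\sqsupseteq p}\ell_q$ and $m=\prod_q\ell_q$. Then
$$q\sqsupseteq p\iff m_q\mid m_p. \tag{8}$$

*The network.* Give the component $p$ one variable $y_{p,r}\in\mathbb T^2$ for each $r\in\Sigma\cap[p]$. This set is nonempty because $\Sigma$ contains the roots. When $r\ne p$, choose a parent $p'=p'(p,r)$ of $p$ with $r\ge p'$, and let $k_{p,r}=m_p/m_{p'}$. This is an integer by (8). Define $f$ by
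$$y_{r,r}\mapsto Ly_{r,r},\qquad y_{p,r}\mapsto g_{k_{p,r}}(y_{p',r},y_{p,r})\quad(r\neq p).$$
The errors $v_{p,r}=k_{p,r}y_{p,r}-y_{p',r}$ obey
$$v_{p,r}\mapsto L\Big(v_{p,r}-\tfrac9{10}\sigma(v_{p,r})\Big)+\tfrac{9}{10k_{p',r}}L\sigma(v_{p',r}),$$
where the last term is absent if $p'=r$. The linearization at $v=0$ is triangular with diagonal blocks $L/10$. So the closed subgroup $\{v=0\}$ is attracting.

The identity component $A$ of this subgroup is parameterized by
$$y_{p,r}=(m/m_p)\,u_r,\qquad u\in(\mathbb T^2)^\Sigma,$$
and $f$ acts on it by $u_r\mapsto Lu_r$. Thus $A$ is a mixing attractor. On $A$, the matrix $Df$ is constant and triangular, with diagonal blocks $L$ and $L/10$, so $A$ is hyperbolic. The same argument shows that each $A_U$ is a hyperbolic attractor of $f_U$.

*The recovered relation.* By (8), the homomorphism that sends $u$ to the coordinates in $[p]$ has kernel
$$H_p=\{u:(m/m_p)u_r=0\text{ for all }r\in\Sigma\cap[p]\}.$$
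The arrow $q\to p$ is recovered exactly when $H_p\subset H_q$. Since $\Sigma\cap[q]$ is nonempty, this inclusion is equivalent to the two conditions
$$\Sigma\cap[q]\subset[p]\quad\text{and}\quad m_q\mid m_p.$$
By (8), the second condition says that $q\sqsupseteq p$. It implies the first: if $r\in\Sigma\cap[q]$, then $r\sqsupseteq q\sqsupseteq p$, and (7) gives $r\ge p$. So the recovered relation is $\sqsupseteq$.

If $p\notin\Sigma$, each $y_{p,r}$ is one of the $k_{p,r}^2$ solutions of $k_{p,r}y=y_{p',r}$, so $p$ is entrained. If $p\in\Sigma$, then varying $u_p$ moves $y_{p,p}$ over a torus and fixes the coordinates in $(p)$, so $p$ is not entrained.

*Robustness.* We use the structural stability of hyperbolic attractors [11, section 18.2]. Fix a sufficiently small $\eta>0$, and let $\tilde f$ be a network on $CG$ that is sufficiently $C^1$-close to $f$. For each upper set $U$ and each $a\in A_U$, exactly one $\tilde f_U$-orbit stays $\eta$-close to the $f_U$-orbit of $a$. Its initial point $\psi_U(a)$ defines a conjugacy from $A_U$ onto a hyperbolic attractor of $\tilde f_U$.

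Write $\psi$ for the conjugacy of the whole network. Uniqueness gives $\pi_U\circ\psi=\psi_U\circ\pi_U$. Hence the filtration of $\psi(A)$ is conjugate to that of $A$, and it has the same recovered relation and the same entrained components. ∎

*Remark.* A small perturbation makes every permitted dependence nontrivial. So the open set contains an open subset on which the component graph, computed from the equations, is exactly $CG$. Corollary 3.3 and Theorem 5.1 together show that (7) is the only constraint on the preorder and the set of nonentrained components, provided that no root is entrained.

## 6. Discussion

The filtration of [8] respects intersections up to a finite ambiguity. Cross-mapping can therefore be trusted, for faithful reconstructions of an attractor, on every arrow that leaves a nonentrained component. Theorem 5.1 shows that the other arrows may be false on an open set of systems, so genericity cannot replace the assumption of full resolution.

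The hypotheses cannot simply be omitted. Take two uncoupled copies of one system, restricted to the diagonal. For two copies of $L$, the diagonal is not an attractor, and its volume is hyperbolic but not SRB. For two copies of an irrational rotation, the diagonal measure satisfies the entropy formula but is not hyperbolic. In both cases the two copies share an infinite amount of information and have no common ancestor. There is also no universal bound on the finite ambiguity, since replacing $g_2$ by $g_k$ in section 5.1 gives $N=k^2$ on the attractor $y_1=y_2$.

We have not treated noninvertible maps or finite, noisy data. The results of section 4 do not cover autonomous flows, whose zero exponents allow a shared phase.

## Appendix A. Proofs for section 4

*Proof of Lemma 4.3.* The Green function of a dichotomy satisfies
$$G(t+1,u)=B_tG(t,u)+\delta_{t+1,u}I. \tag{9}$$
A sequence with a dichotomy has no nonzero bounded solution of $v_{t+1}=B_tv_t$. Indeed, for $t>0$,
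$$v_0=G(0,-t)v_{-t}-G(0,t)v_t,$$
and the right side tends to zero. Applying this first to $(B'_t)$ and then to $(B''_t)$, we see that the triangular sequence has no nonzero bounded solution either.

Let $G'$ and $G''$ be the two Green functions, and put
$$G=\begin{pmatrix}G'&0\\H&G''\end{pmatrix},\qquad H(t,u)=\sum_{k\in\mathbb Z}G''(t,k+1)J_kG'(k,u).$$
Using $|k|\le|k-u|+|u|$ and $\epsilon<\chi/4$, we obtain
$$\begin{aligned}\|H(t,u)\|&\le cC^2e^{2\chi}e^{2\epsilon|u|}\sum_ke^{-\chi|t-k|-3\chi|k-u|/4}\\&\le cC^2e^{2\chi}\Big(\sum_ke^{-\chi|k|/4}\Big)e^{-\chi|t-u|/2+2\epsilon|u|}.\end{aligned}$$
So $G$ obeys the required bound. From (9) for $G''$ we get $H(t+1,u)=B''_tH(t,u)+J_tG'(t,u)$, so $G$ satisfies (9).

Put $\Pi_u=G(u,u)$. By (9), $G(t,u)$ equals $B(t,u)\Pi_u$ for $t\ge u$ and $-B(t,u)(I-\Pi_u)$ for $t<u$. Thus $\Pi_u$ takes values in the space of vectors with bounded forward orbit, and $I-\Pi_u$ takes values in the space of vectors with bounded backward orbit. These two spaces are invariant and meet only in $0$. Hence $\Pi_u$ is the projection onto the first along the second, and $\Pi_{u+1}B_u=B_u\Pi_u$. ∎

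*Proof of Lemma 4.4.* This is the usual Hopf argument. By F5, each point of $\Lambda$ has a neighborhood $O$ such that the stable disc of any point of $O\cap\Lambda$ crosses the unstable disc of any other such point transversally, in exactly one point.

Let $\mu$ and $\mu'$ be SRB measures that give positive mass to $O\cap\Lambda$, and let $E$ and $E'$ be their basins. By F4 for $\mu$, some $z\in O\cap\Lambda$ has an unstable disc that meets $O\cap\Lambda\cap E$ in a set $D$ of positive leaf volume. By F4 for $\mu'$ and the invariance of $E'$, some $z'\in O\cap\Lambda$ has an unstable disc almost all of whose points lie in $E'$.

Stable holonomy carries $D$ to a set of positive leaf volume in the disc of $z'$. This set lies in $E$, because a basin contains the stable discs of its points. Thus $E\cap E'\ne\emptyset$, and so $\mu=\mu'$. The last assertion follows from the compactness of $\Lambda$. ∎
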